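# The Limits of Distance-Based Lower Bounds on the Controllability of Networks with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much of the controllability of a connected undirected consensus network can be deduced from the distances of its nodes to its $m$ leaders. Yazıcıoğlu, Abbas and Egerstedt derived from these distances a lower bound $\delta$ on the rank of the controllability matrix. We show that no bound using only these distances can exceed $\delta^m$. For unit weights and every fixed $m$ this order is attained, by networks whose distances imply complete controllability. For unknown positive weights the exponent is of order $\sqrt m$: for fixed $m\ge2$, the largest networks whose distances imply complete controllability have between $\Omega(\delta^{\sqrt{2m}-3/2})$ and $O(\delta^{2\sqrt m})$ nodes. If $m$ is unrestricted, the largest such networks have $2^{\Theta(\delta)}$ nodes in both models.

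## I. Introduction

A network of agents running the consensus protocol can be steered by applying inputs to a few of them, the leaders. The set of reachable states depends on the interaction graph, which is often only partly known. Hop counts to the leaders are among the easiest data to collect, so it is natural to ask what they say about controllability.

A spectral test for the controllability of such networks was given in [1], and symmetries and equitable partitions were identified as obstructions in [2]. Distances were used in [3] to bound the rank of the controllability matrix from below for one leader. Yazıcıoğlu, Abbas and Egerstedt [4] obtained a bound $\delta$ for any number of leaders, and extended it to arbitrary positive weights in [5]. Its computation was studied in [6]. In [7] it was combined with zero forcing [8], which requires the graph itself; see [9] for a recent survey. We know of no stronger published bound that uses only the distances to the leaders. Indeed, it is remarked in [4] that these distances allow no improvement for general graphs.

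That remark is correct in the sense that some networks attain $\delta$. In this paper we compare $\delta$ with the best bound that the distances of a given network allow, and obtain three results.

1. For unit weights, the best bound is at most $\delta^m$. For every fixed $m$, the distances can imply complete controllability of networks with $\Omega(\delta^m)$ nodes. Thus $\delta$ is optimal for one leader and for no larger number.
2. For unknown positive weights and fixed $m\ge 2$, the distances can imply complete controllability with $\Omega(\delta^{\sqrt{2m}-3/2})$ nodes, but only with $O(\delta^{2\sqrt m})$ nodes.
3. If $m$ may grow, the distances can imply complete controllability for all positive weights while $\delta=O(\log n)$, where $n$ is the number of nodes. This order is optimal.

The closest combinatorial work concerns *resolving sets*, that is, sets of nodes whose distances distinguish all nodes. For fixed $m$, a graph of diameter $D$ with a resolving set of size $m$ can have $\Theta(D^m)$ nodes and no more [10]. For graphs of bounded treewidth, [11] gives bounds whose exponent is linear in the width. Our second result applies the separator argument of [11] at many scales at once, which produces the square root. Graphs determined by their distance vectors were studied in [12], [13], without reference to controllability.

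Section II sets up the problem. Section III treats unit weights, Section IV treats unknown weights, and Section V concludes.

## II. Preliminaries

A *network* is a connected simple undirected graph $\mathcal G=(V,E)$ with $n$ nodes, $m$ of which are leaders. Each edge has a weight $w_{xy}=w_{yx}>0$, and the state $\xi$ obeys

$$\dot\xi=-L_w\xi+Bu,\qquad (L_w\xi)(x)=\sum_{y\sim x}w_{xy}\big(\xi(x)-\xi(y)\big). \tag{1}$$

The columns of $B$ are the indicator vectors of the leaders. The controllability matrix is $\Gamma=[B,\,-L_wB,\,\dots,\,(-L_w)^{n-1}B]$, and the network is *(completely) controllable* if $\operatorname{rank}\Gamma=n$. By the Popov–Belevitch–Hautus test, this holds if and only if no eigenvector of $L_w$ vanishes on all leaders.

If an eigenvector vanishes at a node and at all but one of its neighbors, then it vanishes at that neighbor too. This is the *forcing rule* [8]: a black node with exactly one white neighbor may turn that neighbor black.

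Let $d_k(x)$ be the number of edges on a shortest path from $x$ to leader $k$, and let $d(x)=(d_1(x),\dots,d_m(x))$. The *distance table* lists $d(x)$ for every node $x$. We write $D$ for its largest entry.

**Definition** (PMI sequence [4], [5]). A sequence of vectors $d^1,d^2,\dots$ is *pseudo-monotonically increasing* (PMI) if each position $p$ has an index $k_p$ with $d^{p'}_{k_p}>d^p_{k_p}$ for all $p'>p$. The greatest length of a PMI sequence of distance vectors is $\delta$.

We have

$$\max\{m,D+1\}\le\delta\le 1+\max_x\sum_k d_k(x)\le 1+mD. \tag{2}$$

For the first inequality, list the leaders, or the nodes of a shortest path of length $D$ from a leader. For the second, consider the positions $p$ other than the last that have $k_p=k$. Their entries $d^p_k$ are distinct and smaller than the $k$th entry of the last vector.

**Definition** (Best distance-based bounds). A *realization* of a distance table is a network with the same nodes, leaders and table. Let $\rho$ be the least rank of $\Gamma$ over all realizations with unit weights. Let $\sigma$ be the least rank over all realizations and all positive weights.

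Thus $\rho$ is the largest lower bound depending only on the table in the model of [4], and $\sigma$ is the largest in the model of [5]. The table implies complete controllability exactly when $\rho=n$, or $\sigma=n$, respectively.

## III. Controllability of Networks with Unit Weights

We begin with the known bound.

**Theorem 3.1** ([4], [5]). *Every network with positive weights satisfies $\operatorname{rank}\Gamma\ge\delta$. Hence $\delta\le\sigma\le\rho$.*

The next proposition limits every possible improvement. It applies the equitable partition argument of [2] to the standard embedding of a graph in a strong product of paths (see, e.g., [14]).

**Proposition 3.2.** *If the table contains $\nu$ distinct vectors, then*

$$\rho\le\nu\le\binom{\delta+m-1}{m}\le\min\{\delta^m,4^\delta\}. \tag{3}$$

*Proof.* Add an edge between every two nonadjacent nodes with $\|d(x)-d(y)\|_\infty\le1$. Each $d_k$ still changes by at most one along every edge, so the result is a realization. In it, the functions that are constant on each class of equal distance vectors form a Laplacian-invariant space of dimension $\nu$. Each leader is a class by itself, so this space contains the columns of $B$. Hence $\rho\le\nu$.

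Let $f(m,\delta)$ be the largest size of a finite subset of $\mathbb Z^m$ with no PMI sequence longer than $\delta$. In such a set, at most $f(m-1,\delta)$ vectors have the smallest first entry. Any one of them can be placed in front of a PMI sequence of the remaining vectors. Thus $f(m,\delta)\le f(m-1,\delta)+f(m,\delta-1)$. Together with $f(1,\delta)=\delta$ and $f(m,0)=0$, this gives the binomial bound. The estimate $4^\delta$ uses $m\le\delta$. ∎

In particular, $\rho=\delta$ for one leader. To attain the order $\delta^m$, we add one leader at a time.

Let $X$ be a connected graph with distinct marked nodes $p_1,\dots,p_r$, called *ports*. The last port is the *root*. Within the constructions, $d_k$ denotes distance to $p_k$, and controllability refers to unit weights with the ports as leaders.

**Definition.**

- $X$ is *faithful* if $\|d(x)-d(y)\|_\infty\le1$ implies that $x$ and $y$ are equal or adjacent.
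- An edge $xy$ is *essential at $x$ for $p_k$* if $y$ is the only neighbor of $x$ that is closer to $p_k$ than $x$ is. An edge is *essential* if this holds for some endpoint and some port.
- A node $x$ is *clear* if no $y\ne x$ with $d_r(y)=d_r(x)$ has $d(y)-d(x)\in[0,2]^r\cup[-2,0]^r$.

**Proposition 3.3.** *If $X$ is faithful and its ports are among its leaders, then every realization of its table is a spanning subgraph of $X$ containing all essential edges.*

*Proof.* In a realization, $d_k$ changes by at most one along each edge, so each edge belongs to $X$. Also, every node other than $p_k$ has a neighbor closer to $p_k$, so essential edges are present. ∎

A *stub* of length $c$ is a path with $c$ edges that starts at a port of degree one, and whose interior nodes are non-ports of degree two. The stub contains all nodes within distance $c$ of its port. If that port is not the root, these nodes have different distances to the root. We obtain the following fact.

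**(S)** *The root is always clear. Any other port is clear if it has a stub of length 2, and its neighbor is clear if it has a stub of length 3.*

Our first operation creates stubs. To *extend* a port, we attach a new leaf to it and let that leaf replace it as the port.

**Proposition 3.4.** *Extending a port preserves faithfulness, essential edges and controllability. The new edge is essential.*

*Proof.* Suppose $p_k$ is extended. On the old nodes, $d_k$ increases by one and the other distances are unchanged. Only the new leaf and its neighbor have $d_k\le1$, and the leaf is farther than its neighbor from every other port. This proves the statements about distances. An eigenvector that vanishes on the new ports also vanishes at the old $p_k$. Its restriction to the old graph is therefore an eigenvector vanishing on the old ports. ∎

Our second operation multiplies the number of nodes.

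**Definition** (Stack). Let $q\ge2$ and $N=2(q-1)$. For $0\le t\le N$, let $S_t=V(X)$ if $t$ is even. If $t$ is odd, let $S_t$ be a set of clear nodes containing all ports. The *stack* $Y$ has the nodes $(x,t)$ with $x\in S_t$. It has the edges $(x,t)(y,t)$ for $x\sim y$ and $(x,t)(x,t+1)$, whenever both endpoints exist. Its ports are $(p_1,0),\dots,(p_r,0)$ and the root $(p_r,N)$.

We call $S_t\times\{t\}$ *layer* $t$, and the path $\{p_k\}\times\{0,\dots,N\}$ *rail* $k$. Following a rail and then an even layer shows that

$$d_k(x,t)=d_k^X(x)+t\quad(k\le r),\qquad d_{r+1}(x,t)=d_r^X(x)+N-t. \tag{4}$$

No shorter path exists, because $Y$ is a subgraph of the Cartesian product of $X$ and a path.

**Proposition 3.5.** *A stack of a faithful graph is faithful.*

*Proof.* Suppose the vectors of $(x,t)$ and $(y,t+s)$ differ by at most one in each entry, and put $\alpha=d^X(y)-d^X(x)$. The last two entries in (4) give $|\alpha_r|+|s|\le1$. If $s=0$, we use the faithfulness of $X$. If $|s|=1$, then $\alpha_r=0$ and $\alpha\in[0,2]^r\cup[-2,0]^r$. One of the two layers is odd, so $x$ or $y$ is clear. Hence $x=y$, and the two nodes are adjacent. ∎

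Let $L_X$ be the unit-weight Laplacian of $X$. We call $X$ *nonresonant* if the principal submatrix of $L_X-2I$ on the non-ports is nonsingular.

**Proposition 3.6.** *Let $X$ be controllable and nonresonant, with clear and pairwise nonadjacent ports. Then the stack $Y$ whose odd layers contain only the ports is controllable.*

*Proof.* Let $L_Yv=\lambda v$, with $v$ real and zero on the ports. Let $v_t$ be the restriction of $v$ to layer $t$, and let $z_t\in\mathbb R^r$ list its values on the rails in that layer. Let $B$ be the input matrix of $X$. The eigenvalue equations are

$$(L_X-\lambda I)v_t=Bf_t\quad(t\text{ even}),\qquad z_{t+1}=(2-\lambda)z_t-z_{t-1}\quad(t\text{ odd}),$$

where $f_t$ is the sum of $z_{t'}-z_t$ over the layers $t'$ adjacent to $t$.

Suppose that $t$ is even, $z_t=0$, and $v$ vanishes on all earlier layers. This holds for $t=0$. We claim that $f_t=0$.

If $t=N$, this is immediate. If $\lambda=2$, nonresonance gives $v_t=0$, and so $f_t=0$. Otherwise $f_t=z_{t+1}$ and $z_{t+2}=(2-\lambda)f_t$. The symmetry of $L_X$ then gives

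$$(2-\lambda)\|f_t\|^2=z_{t+2}^Tf_t=v_{t+2}^T(L_X-\lambda I)v_t=f_{t+2}^Tz_t=0,$$

which proves the claim.

Now $L_Xv_t=\lambda v_t$ and $z_t=0$, so $v_t=0$ because $X$ is controllable. If $t<N$, we also get $z_{t+1}=z_{t+2}=0$. By induction, $v=0$. ∎

Nonresonance can always be restored. The argument is a matrix form of Arnold's lemma that a Lagrangian subspace is transversal to some coordinate Lagrangian subspace.

**Proposition 3.7.** *A controllable graph can be made nonresonant by extending each port either two or three times.*

*Proof.* Extend every port twice to obtain $Y'$, with input matrix $B$. Put $Q=L_{Y'}-2I+BB^T$. Since $Y'$ is controllable, no nonzero vector in $\ker Q$ vanishes on all ports. Hence there is a set $P$ of ports such that restriction to $P$ maps $\ker Q$ bijectively onto $\mathbb R^P$.

Suppose $v$ vanishes on $P$ and $Qv$ vanishes outside $P$. As $Qv$ is orthogonal to $\ker Q$, we get $Qv=0$, and then $v=0$. So deleting the rows and columns in $P$ from $Q$ leaves a nonsingular matrix. After the ports outside $P$ are extended once more, this is exactly the matrix in the definition of nonresonance. ∎

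**Theorem 3.8.** *For all integers $m\ge1$ and $q\ge2$, there is a network with $m$ leaders that is the only realization of its table and satisfies*

$$\rho=n\ge q^m,\qquad \delta\le5m^2q. \tag{5}$$

*Proof.* Obtain $X_1$ by applying Proposition 3.7 to a path on $q$ nodes with a port at one end. Obtain $X_{j+1}$ by stacking $X_j$ with only the ports in the odd layers, which (S) permits, and then applying Proposition 3.7. By Propositions 3.4–3.7, each $X_j$ is faithful, controllable and nonresonant. It has $j$ ports and at least $q^j$ nodes.

We check by induction that all edges are essential; this is clear for $X_1$. An edge of $X_j$ at a port $p_k$ is essential for $p_k$ at its other endpoint. Thus every edge of $X_j$ is essential at a non-port. Copies of non-ports gain no neighbors in the stack, so by (4) all copied edges are essential. The edges of rail $k$ are essential for port $k$, and Proposition 3.4 covers the extensions.

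Take the ports of $X_m$ as leaders. By Proposition 3.3 its table has only one realization, so $\rho=n$. Each step increases the largest distance to a port by at most $N+6\le4q$. Hence $D\le4mq$, and (2) gives (5). ∎

*Example.* A path on $q$ nodes with a port at one end is already nonresonant. Indeed, the equations at the non-ports for $\lambda=2$ force all values to have the same modulus. Its stack is a comb with a leader at each end of the spine. The argument above gives $\rho=n=q^2+q-1$, while (2) gives $\delta\le4q-3$. For $q=3$, the distances imply rank 11 and $\delta\le9$.

For $m\ge2$, forcing from the leaders of $X_m$ colors only the stubs, which have at most $4m$ nodes. The combined bound of [7] is the value of $\delta$ with those nodes as leaders. For fixed $m$ it is therefore also $O(q)$, although it uses the whole graph.

Proposition 3.2 and Theorem 3.8 together give the following.

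**Corollary 3.9.** *Fix $m$. Among networks with $m$ leaders and $\delta\le K$, the maximum of $\rho$ is $\Theta(K^m)$ as $K\to\infty$. So is the maximum of $n$ subject to $\rho=n$.*

## IV. Controllability of Networks with Unknown Weights

If $\sigma=n$, then the network is controllable for all positive weights, and its distance vectors are distinct by (3). We first show that these two properties reduce the exponent to at most $2\sqrt m$. We then construct networks with exponent about $\sqrt{2m}$.

For $Z\subseteq V$, let $\partial Z$ be the set of nodes of $Z$ that have a neighbor outside $Z$. The two-coloring step in the next proof is due to Lovász [15]. Sign obstructions of this kind are known in the study of sign patterns [16]; here we realize them with a symmetric Laplacian.

**Proposition 4.1.** *Suppose a network is controllable for all positive weights. Then there are sets $Z_0\subset Z_1\subset\dots\subset Z_M=V$ such that $Z_0$ is the leader set, $|\partial Z_t|\le m$, and $1\le|Z_{t+1}\setminus Z_t|\le m$.*

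*Proof.* Let $Z\neq V$ contain the leaders. For $A\subseteq\partial Z$, let $\mathcal N(A)$ be its set of neighbors outside $Z$. It suffices to find a nonempty $A$ with $|\mathcal N(A)|\le|A|$. Adding $\mathcal N(A)$ to $Z$ then removes $A$ from the boundary, so the boundary does not grow, and we can iterate from $Z_0$. Assume that no such $A$ exists.

*Signs.* By Hall's theorem there is a matching $\mu:\partial Z\to\mathcal N(\partial Z)$. Give the unmatched nodes of $\mathcal N(\partial Z)$ the sign $+$. Let $A$ be the set of nodes $b$ for which $\mu(b)$ is still unsigned. If $A\ne\emptyset$, then $|\mathcal N(A)|>|A|$, so some $b\in A$ has a signed neighbor. Give $\mu(b)$ the opposite sign and repeat. In the end, every node of $\partial Z$ has neighbors of both signs.

*A flow.* Send one unit of flow through each $b\in\partial Z$, drawn equally from its positive neighbors and delivered equally to its negative neighbors. The net flow $c_x$ from $x\in\mathcal N(\partial Z)$ into $Z$ has the sign of $x$.

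Partition $V\setminus Z$ into trees, one rooted at each $x\in\mathcal N(\partial Z)$. On the tree of $x$, choose values $v$ that have the sign of $x$, increase strictly in modulus with depth, and sum to $c_x$. Put $v=0$ on $Z$. Let the flow from a tree node to its parent be the sum of $v$ over its subtree.

The net outflow at every node $y$ is now $v(y)$. On each tree edge and each edge leaving $Z$, a nonzero flow runs from a strictly larger value of $v$ to a smaller one. Call these the *main* edges.

*Weights.* Let $L'$ be the unit-weight Laplacian of the other edges, and put $v'=(I-\eta L')^{-1}v$ for a small $\eta>0$. None of those edges leaves $Z$, so $v'=0$ on $Z$. Moreover, $v'$ keeps the strict inequalities along the main edges.

Give each main edge the weight equal to its flow divided by the drop of $v'$ along it. Give all other edges the weight $\eta$. These weights are positive, and $L_wv'=v+\eta L'v'=v'$. This eigenvector vanishes on the leaders, a contradiction. ∎

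**Theorem 4.2.** *For every $m$ there is a constant $C_m$ with the following property. If a network with $m$ leaders has distinct distance vectors and is controllable for all positive weights, then*

$$n\le C_m(D+2)^{\lfloor2\sqrt m\rfloor}. \tag{6}$$

*In particular, $\sigma=n$ implies $n\le C_m(\delta+1)^{2\sqrt m}$.*

*Proof.* Take the sets of Proposition 4.1, so that $n\le m(M+1)$. Let $\tau(u)$ be the first $t$ with $u\in Z_t$. Define the *lifetime* of $u$ as

$$\ell(u)=\max\{\tau(y):y=u\text{ or }y\sim u\}-\tau(u).$$

Then $u\in\partial Z_t$ exactly when $\tau(u)\le t<\tau(u)+\ell(u)$. Therefore

$$\sum_{u\in V}\ell(u)\le mM. \tag{7}$$

Put $R=D+2$, $J=\lfloor2\sqrt m\rfloor$ and $c=3+m+3^mm$. Since $J>2\sqrt m-1$, we have $J(J+3)>4m$. Fix $\varepsilon$, depending only on $m$, such that $1/\varepsilon\ge2$ is an integer and $(1-c\varepsilon)J(J+3)>4m$. Define

$$T_j=(R/\varepsilon^2)^j,\qquad U_j=\{u:\ T_{j-1}/\varepsilon<\ell(u)\le T_j/\varepsilon\}.$$

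We show that, whenever $j\ge1$ and $T_j\le\varepsilon M$,

$$\sum_{u\in U_j}\ell(u)\ge(1-c\varepsilon)\,\frac{j+1}{2}\,M. \tag{8}$$

Write $T=T_j$. For each $t=1,\dots,M$, fix a *representative* node with $\tau=t$, together with a shortest path from it to each leader. Choose a residue modulo $T$ uniformly at random, and call the times in $\{0,\dots,M\}$ with that residue *cuts*. The expected number of cuts $t$ with $u\in\partial Z_t$ is $\ell(u)/T$.

For consecutive cuts $t$ and $t+T$, call $Z_{t+T}\setminus Z_t$ a *window*, and call the nodes of $\partial Z_t\cup\partial Z_{t+T}$ its *gates*. A window contains $T$ representatives and no leader.

Let $x$ be a representative in a window. On its path to leader $k$, the first edge that leaves the window has a gate as an endpoint. Call this gate $u_k(x)$. It lies in the window or is adjacent to it. We now discard representatives in four steps.

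(i) Discard those in no window. There are at most $2T\le2\varepsilon M$ of them.

(ii) Discard $x$ if some $u_k(x)$ has lifetime at most $T_{j-1}/\varepsilon=\varepsilon T/R$. The fixed paths from $x$ contain at most $mR$ nodes. Each one with such a lifetime is a gate with probability at most $\varepsilon/R$. The expected loss is thus at most $m\varepsilon M$.

(iii) Discard $x$ if some $u_k(x)$ has lifetime above $T/\varepsilon$. By (7), at most $\varepsilon mM/T$ nodes have such a lifetime. Since the distance vectors are distinct, a node and its neighbors number at most $3^m$, and so they meet at most $3^m$ windows. The loss is at most $3^mm\varepsilon M$.

(iv) Each remaining $x$ has all its $u_k(x)$ in $U_j$. Let $H$ be the set of gates of its window that lie in $U_j$. Then, for every $k$,

$$d_k(x)=\min_{u\in H}\big(\min\{\operatorname{dist}(x,u),D+1\}+d_k(u)\big).$$

Thus $d(x)$ is determined by $|H|$ numbers, each with $R$ possible values. At most $R^{|H|}$ representatives therefore remain in this window. Discard them if $|H|\le j$. Since $R^j\le\varepsilon T$, the total loss is at most $\varepsilon M$.

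In expectation, at least $(1-c\varepsilon)M$ representatives survive. Hence the expected number of windows with at least $j+1$ gates in $U_j$ is at least $(1-c\varepsilon)M/T$. Each cut borders at most two windows, so the expected sum of $|H|$ over all windows is at most $2\sum_{u\in U_j}\ell(u)/T$. This proves (8).

The sets $U_j$ are disjoint. If $T_J\le\varepsilon M$, then summing (8) over $j=1,\dots,J$ gives a total lifetime of at least $(1-c\varepsilon)J(J+3)M/4>mM$. This contradicts (7). So $M<T_J/\varepsilon$, which gives (6). The last statement follows from (2) and (3). ∎

For the converse direction, we build stacks that can be forced along essential edges.

**Definition** (Threaded graph). A faithful graph with ports is *threaded* if its non-ports are partitioned into paths, called *chains*, as follows. Each chain has two distinct ends, designated *inner* and *outer*. Ports and chain ends are called *special*. We require:

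- **(T1)** Each port $p_k$ with $k<r$ has a stub of length 3, and its neighbor $p_k'$ is an inner end.
- **(T2)** Special nodes are clear. The only edges between special nodes are the edges $p_kp_k'$ with $k<r$.
- **(T3)** Each chain edge is essential at a non-special node, or is essential at a chain end for the root.
- **(T4)** With the ports deleted, the inner ends force all nodes using only chain edges. So do the outer ends.

**Proposition 4.3.** *Let $X$ be threaded with $r$ ports, and let $q\ge2$ be even. Then there is a threaded graph $X'$ with $r+1$ ports, $r$ more chains, and at least $q$ times as many nodes. Its largest distance to a port exceeds that of $X$ by at most $5q$.*

*Proof.* Form the stack $Y$ in which $S_t$ consists of the ports and inner ends for $t\equiv1\pmod4$, and of the ports and outer ends for $t\equiv3\pmod 4$. Extend each port of $Y$ three times.

Put $u_k=(p_k,N)$ for $k<r$, and let $u_r$ be the neighbor of the new root. At each $u_k$, attach a pendant path of three new nodes, called *tail* $k$. This is $X'$. Its largest distance to a port exceeds that of $X$ by at most $N+8\le5q$.

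Since $N\equiv2\pmod4$, the copies of a chain with outer end $o$ join through the odd layers into one path from $(o,0)$ to $(o,N)$. We take it as a chain, with inner end $(o,0)$.

For each $k\le r$ we add a new chain. It starts at the neighbor of the new port $k$, which is its inner end. It runs along the stub and rail $k$ to $u_k$, passing along the root's stub if $k=r$, and finishes with tail $k$. Property (T1) is immediate.

*Faithfulness.* Before the tails are added, the graph is faithful by Propositions 3.4 and 3.5. The node at depth $i$ on tail $k$ has the vector $d(u_k)+i\mathbf 1$.

Call a node $y$ outside tail $k$ *near* $u_k$ if the entries of $d(y)-d(u_k)$ differ from one another by at most 2. To find these nodes, consider $g=d_r-d_{r+1}$. It equals $2t-N$ on layer $t$ and is at most $-N$ on stubs $1,\dots,r$. It takes the values $N+2,N+4,N+6$ on the new nodes of the root's stub. On each tail, $g$ has the same value as at the attachment node.

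Since $g(u_r)=N+4$, a node near $u_r$ is $u_r$ itself or one of its two neighbors on the stub.

For $k<r$, consider also $h=d_r-d_k$. On $Y$ it depends only on the first coordinate. By (T1), it is at most $h(u_k)-4$ unless that coordinate is $p_k$ or $p_k'$. The same bound holds on the root's stub and on the other tails, because $h$ is constant along them. Since $g(u_k)=N$, every node near $u_k$ lies in $\{p_k,p_k'\}\times\{N-1,N\}$.

In both cases, each near node $y\ne u_k$ is closer than $u_k$ to some port. Now let $x$ be at depth $i\ge1$ on tail $k$, and let $y\neq u_k$ be outside that tail. Then

$$d(y)-d(x)\text{ has two entries more than 2 apart, or an entry at most }-i-1. \tag{9}$$

Hence $X'$ is faithful.

*Property (T2).* The statement about edges follows from the construction and (T2) for $X$. The ports and the inner ends of the new chains are clear by (S). The tail ends are clear by (9), since the distance to the root increases strictly along each tail.

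It remains to treat $x=(o,t)$, where $o$ is an outer end and $t\in\{0,N\}$. Suppose that $y$ violates the clearness of $x$.

- The node $x$ is near no $u_k$, so $y$ is not on a tail.
- By (T2), $o$ is at distance at least 2 from the ports of $X$. So $x$ is at distance at least 5 from the ports of $X'$, and $y$ is not a new stub node.

Thus $y=(y',t+s)$. Put $\alpha=d^X(y')-d^X(o)$. By (4), we have $\alpha_r=s$, and all the numbers $\alpha_k+s$ lie in $[0,2]$ or all lie in $[-2,0]$. Taking $k=r$ gives $|s|\le1$.

If $s=0$, the clearness of $o$ gives $y=x$, which is excluded. If $|s|=1$, then $\|\alpha\|_\infty=1$, so $y'$ is adjacent to $o$. But $y'$ belongs to an odd layer and is therefore special. This contradicts (T2) for $X$.

*Property (T3).* Each edge of new chain $k$ is essential for port $k$ at its endpoint farther from that port. This endpoint is non-special unless it is the tail end. The tail end is a leaf, so its edge is essential there for the root.

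Next consider the copy in an even layer $t$ of a chain edge that satisfies (T3) at a node $x$ of $X$. If $x$ is non-special, then $(x,t)$ is non-special and gains no neighbor, so the edge stays essential. If $x$ is a chain end, there are two cases.

- The node $(x,t)$ gains no neighbor. Then it is a chain end of $X'$, and the edge is essential there for the new root by (4).
- It gains exactly one neighbor $(x,t\pm1)$. Then it is non-special. The new neighbor is farther from one of the ports $r$ and $r+1$, and the edge is essential for that port.

Finally, a chain node $(x,t)$ in an odd layer and off the rails is non-special. Its neighbors are $(x,t\pm1)$ and possibly one node $(p_k,t)$ with $k<r$. The latter is farther from both ports $r$ and $r+1$. So the two chain edges are essential at $(x,t)$, one for each of these ports.

*Property (T4).* Start from the inner ends. The new chains advance along their stubs until all nodes $(p_k,0)$ are black. By (T4) for $X$, the nodes $(o,0)$ then force layer 0. The copies of the inner ends do no forcing at this stage, so their white neighbors in layer 1 do not interfere.

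Next, every chain advances to layer 1, and then to layer 2. That layer is forced from the copies of the inner ends. We continue in this way up to layer $N$, after which the new chains advance to the ends of their tails. Starting from the outer ends, we force the tails first, then the layers from $N$ down to 0, and then the stubs. ∎

**Theorem 4.4.** *Let $m\ge2$, and let $a$ be the largest integer with $a(a+1)/2\le m-1$. For every even $q\ge m$, there is a network with $m$ leaders such that*

$$\sigma=n\ge q^a,\qquad\delta\le10m^2q. \tag{10}$$

*Moreover, $a>\sqrt{2m}-3/2$.*

*Proof.* A single node, taken as the root, is threaded. Apply Proposition 4.3 to it $a$ times. The result has at least $q^a$ nodes, $a+1$ ports and $a(a+1)/2$ chains. Exactly $a$ of its inner ends are adjacent to ports.

Choose as leaders the ports and the remaining inner ends, which are $a(a+1)/2+1$ nodes in all. Add arbitrary further leaders to reach $m$. Any two nodes are within distance $10aq$, so (2) gives the bound on $\delta$.

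By Proposition 3.3 and (T3), every realization is a spanning subgraph containing all chain edges. Being connected, it also contains the edges $p_kp_k'$. Take any positive weights on it, and suppose an eigenvector vanishes on the leaders. The equations at the non-root ports show that it vanishes on all inner ends. Every force in (T4) remains valid in the realization, so the vector is zero. Hence $\sigma=n$.

Finally, the choice of $a$ gives $(a+3/2)^2>(a+1)(a+2)\ge2m$. ∎

When the number of leaders may grow, the gap becomes exponential. The construction uses a ternary version of snake-in-the-box codes [17].

**Theorem 4.5.** *For every $j\ge1$, there is a network with $3j+4$ leaders such that $\sigma=n>2^j$ and $\delta\le18j+25$.*

*Proof.* Put $b=2^j+1$. There are words $s^1,\dots,s^b\in\{1,2,3\}^j$ such that $\|s^i-s^{i'}\|_\infty\le1$ exactly when $|i-i'|\le1$. For $j=1$ take $1,2,3$. To pass from $j$ to $j+1$, take

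$$(s^1,1),\dots,(s^{b-1},1),\ (s^b,2),\ (s^{b-1},3),\dots,(s^1,3).$$

Start with a path $x_1,\dots,x_b$. Add nodes $h_0,h_1,h_2$, and join $x_i$ to $h_{i\bmod3}$. For each $k\le j$, add a path $g_{k,1},g_{k,2},g_{k,3}$, and join $x_i$ to $g_{k,s^i_k}$. The leaders are $x_1$ and all added nodes.

Any two nodes $x_i$ are within distance 4, and every other node is adjacent to one of them. So $D\le6$, and (2) gives the bound on $\delta$.

Consecutive words differ by at most one in each entry, so the distance from $x_i$ to $g_{k,1}$ is $s^i_k$. In any realization, $x_i$ and $x_{i'}$ can therefore be adjacent only if $|i-i'|=1$. The table determines the neighbors of every leader. Since $x_{i+1}$ is at distance 2 from $h_{i\bmod3}$, it has a neighbor $x_{i'}$ with $i'\equiv i\pmod3$, and this must be $x_i$.

Thus the realization is unique. Its leaders force $x_2,\dots,x_b$ in order, so it is controllable for all positive weights. ∎

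Collecting the upper and lower bounds gives the following.

**Corollary 4.6.** *Let $n_m(K)$ be the largest number of nodes in a network with $m$ leaders, $\delta\le K$ and $\sigma=n$. For fixed $m\ge2$ and all large $K$,*

$$c_mK^{\sqrt{2m}-3/2}\le n_m(K)\le C_m'K^{2\sqrt m}, \tag{11}$$

*where $c_m,C_m'>0$ depend only on $m$. If the number of leaders is unrestricted, then among networks with $\delta\le K$, the maximum of $\rho$ and the maximum of $n$ subject to $\sigma=n$ are both $2^{\Theta(K)}$.*

## V. Conclusion

We measured how far the distance bound $\delta$ can be improved without any information beyond the distances to the leaders. For unit weights and a fixed number $m$ of leaders, the largest possible improvement is from $\delta$ to $\Theta(\delta^m)$. For certifying complete controllability under unknown positive weights, the corresponding exponent is $\Theta(\sqrt m)$. With an unrestricted number of leaders, the largest improvement is exponential in both models.

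Two questions remain open. The exponents in (11) differ asymptotically by a factor of $\sqrt2$. Also, Theorem 4.2 concerns complete controllability only, and we do not know whether a similar bound holds for $\sigma$ when $\sigma<n$.
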